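\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{thom}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}
\newtheorem{pbm}{Problem}
\newtheorem{rek}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Oplay}{\Omega_{\rm play}}
\newcommand{\Otar}{\Omega_{\rm tar}}

\begin{document}

\title{Guarding a Subspace Against Raids of Many Attackers with Faster Single-Use Defenders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the game in which $N$ faster defenders guard a half-space of $\R^n$ against a raid of $M$ attackers. The players have simple motion, each team has a common speed, and each defender can make one point capture of its choice. The attackers choose when and where to enter within a given region. From the distance to the $k$-th nearest defender we construct a closed-form, piecewise quadric surface of height $H_k$. A raid that enters together anywhere below $H_M$ wins. The main result is a converse: for every $\varepsilon\in(0,1]$ there is a reserve $R$ such that, if $N\ge M+R$, one strategy captures all attackers of every raid that enters above $(1+\varepsilon)H_{M+R}$. The reserve depends only on $n$, $\varepsilon$ and the speed ratio, and not on $M$, $N$ or the positions of the defenders. Up to these two margins, therefore, no combination of dispersal, feints and timing is better than a concentrated straight run. The strategy shares each group of defenders among many attackers. By contrast, the usual assignment of disjoint coalitions can lose a factor arbitrarily close to $\max\{2,n/2\}$ in the number of attackers stopped. For $n\ge3$ neither margin can be dropped. The least reserve grows as $\varepsilon^{-\Theta(n)}$ when $\varepsilon\to0$, and without a height margin the index $M+R$ must be replaced by $\Theta(nM)$.
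\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{each-avoid} differential games describe a team of attackers heading for a target and a team of defenders trying to intercept them. They go back to Isaacs' problem of guarding a target \cite{Isaacs} and are used today in border protection, air defense and safety verification. Their central object is the barrier, the surface that separates the positions from which the attackers win from those from which they lose. Hamilton-Jacobi methods compute it on a grid in the joint state space \cite{Mitchell}, which confines them to very few players.

Against one attacker, geometry gives the answer. Yan, Shi and Zhong \cite{YSZ} constructed the barrier in closed form for two faster defenders guarding a half-space of $\R^n$. Their tool is the attack subspace (AS), the set of points that the attacker reaches before every defender. Convex targets were treated in \cite{LeeBakolas}. Zhao and Ji \cite{ZhaoJi} recently gave a general account, in which any number of faster defenders win exactly when the AS misses the target, and at most $n$ of them are needed for a convex target. The defenders can enforce the AS by parallel pursuit \cite{Petrosjan} or, up to an arbitrarily small error, by position feedback \cite{Dorothy}.

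The analysis in \cite{YSZ} was offered as a step toward games with many players on both sides. The prevailing approach to those games reduces them to games with one attacker. Chen, Zhou and Tomlin \cite{Chen} matched single defenders with attackers. In \cite{YSZtask,Garcia,YanMatching} each attacker is assigned its own coalition of defenders. The resulting constrained matching problem is NP-hard \cite{YanMatching}, and its approximation ratios were improved in \cite{ZhaoJi}. An assignment can be revised during play \cite{YanMatching,Shishika}, but these methods provide sufficient conditions. They leave open how far the best assignment is from the best defense when the defenders move freely in $\R^n$.

A different picture appears in resource allocation on graphs. For the dynamic defender-attacker Blotto game with divisible resources, Guan \emph{et al.} \cite{Guan} proved by superposition that the attacker gains nothing from splitting; see also \cite{ChenPath}. In load balancing, divisible flows are imitated by indivisible units by rounding the cumulative flow on each edge \cite{Friedrich,Akbari}. We use both ideas. They do not by themselves settle the present game, because the rounding loss grows with the graph, whereas attackers in $\R^n$ can enter at unboundedly many places and length scales.

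The game addressed here is that of \cite{YSZ} with $N$ defenders and $M$ attackers, in which each defender can be used for one capture. As in \cite{YSZ}, we fix the defenders' initial positions and ask from where an attack can succeed. Let the target be bounded by the hyperplane $\T=\{z_n=0\}$, let $\alpha<1$ be the speed ratio, and let $\rho_k(p)$ be the distance from $p$ to its $k$-th nearest defender. The answer is given by the heights
\[
H_k(x)=\Big[\max_{p\in\T}\big(\alpha^2\rho_k(p)^2-\|p-(x,0)\|^2\big)\Big]^{1/2},\qquad x\in\R^{n-1}.
\]

This paper makes three contributions. First, for the game of kind, a concentrated raid wins from below $H_M$, while every raid entering above $(1+\varepsilon)H_{M+R}$ is captured completely, with $R$ depending only on $n$, $\alpha$ and $\varepsilon$ (Theorem~\ref{thm:barrier}). The surfaces have a closed form, and the barrier becomes exact for large teams whose positions approach a distribution with connected support (Corollary~\ref{cor:limit}). Second, the underlying strategy does not depend on the target (Theorem~\ref{thm:share}), so it also solves two games of degree up to the same kind of margins (Theorem~\ref{thm:degree}). Third, fixed coalitions can lose a factor arbitrarily close to $\max\{2,n/2\}$, and for $n\ge3$ both margins are necessary (Theorem~\ref{thm:sharp}). These results concern the worst raid that can be launched from a region. They do not decide the game from each individual dispersed initial state, and the reserve is too large to be useful for small teams.

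Section~\ref{sec:problem} describes the game and Section~\ref{sec:simple} normalizes it. Section~\ref{sec:barrier} constructs the barrier and the defense. Section~\ref{sec:degree} treats the games of degree, and Section~\ref{sec:sharp} proves the lower bounds. An example in three dimensions and a conclusion follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Problem Description}\label{sec:problem}
A hyperplane $\T$ divides $\R^n$, $n\ge2$, into a closed half-space $\Otar$, the \emph{target subspace}, and an open half-space $\Oplay$, the \emph{play subspace}. The defenders $D_1,\dots,D_N$ are present from time $0$. Attacker $A_j$, $1\le j\le M$, enters at a time $t_j\ge0$ and at a point $x_{A_j}^0$. All trajectories are absolutely continuous and satisfy
\begin{equation}\label{eq:dyn}
\|\dot x_{D_i}\|\le v_D,\quad x_{D_i}(0)=d_i,\qquad
\|\dot x_{A_j}\|\le v_A,\quad x_{A_j}(t_j)=x_{A_j}^0,
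\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We call $(d_1,\dots,d_N)$ the \emph{deployment}.

Each defender carries one charge, such as a net. When its position coincides with that of an attacker it may use the charge, and both players then leave the game. The defenders win if every attacker is captured before reaching $\Otar$.

\subsection{Information Structure, Strategies and Payoffs}
A \emph{raid from} a nonempty set $\W\subset\Oplay$ consists of $M$ entry times, $M$ entry points in $\W$ and $M$ trajectories. A strategy of the defenders is non-anticipative: their motions and captures up to time $t$ depend only on the raid up to time $t$. In particular, they know nothing about an attacker before it enters. The set $\W$ is \emph{$M$-safe} if one strategy wins against every raid from $\W$. Such sets play the role of the defender winning subspace (DWS) of \cite{YSZ}.

The defense constructed below uses only the attackers' positions, never their inputs. All attacks constructed below have $t_j=0$ and succeed even if their entry points are announced. The results therefore also hold in the usual formulation, where all players are visible from the start.

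We consider two payoffs, both maximized by the defenders. The payoff $J_\T$ is the infimum of the distance from $\Otar$ to an attacker that has not yet been captured. The payoff $J_c$ is the number of attackers captured before they reach $\Otar$.

\subsection{Assumptions and Notations}
The following two assumptions hold throughout.
\begin{asp}
The speed ratio $\alpha=v_A/v_D$ satisfies $0<\alpha<1$.
\end{asp}
\begin{asp}\label{asp:entry}
No attacker enters at one of the points $d_i$. These finitely many points are tacitly removed from every entry set.
\end{asp}
The deployment is otherwise arbitrary, and members of one team may share a position. For $z\in\R^n$, let $z_{-n}\in\R^{n-1}$ consist of its first $n-1$ coordinates. Write $t_+=\max\{t,0\}$. The phrase ``within $r$'' means at distance at most $r$.

\subsection{Problems}
\begin{pbm}[Game of kind]\label{pb:kind}
Given the deployment and $M$, which sets are $M$-safe?
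\end{pbm}
\begin{pbm}[Games of degree]\label{pb:degree}
Given also $\W$, find $V_\T=\sup\inf J_\T$ and $V_c=\sup\inf J_c$, where the supremum is over strategies and the infimum is over raids from $\W$.
\end{pbm}

\section{Simplification}\label{sec:simple}
Choose coordinates and the unit of time so that
\[
\T=\{z_n=0\},\qquad \Oplay=\{z_n>0\},\qquad v_D=1,\qquad v_A=\alpha .
\]
For $1\le k\le N$, let $\rho_k(z)$ be the $k$-th smallest of the numbers $\|z-d_1\|,\dots,\|z-d_N\|$. It is the earliest time by which $k$ defenders can be at $z$. Each of these distances is $1$-Lipschitz, so
\begin{equation}\label{eq:lip}
|\rho_k(z)-\rho_k(z')|\le\|z-z'\| .
\end{equation}
A set is \emph{$h$-separated} if its points have mutual distances greater than $h$. A comparison of volumes shows that an $h$-separated subset of a ball of radius $r$ in $\R^n$ has at most
\begin{equation}\label{eq:pack}
(1+2r/h)^n
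\end{equation}
points. Every point of a set lies within $h$ of any maximal $h$-separated subset of it.

\section{Barrier and Winning Subspaces}\label{sec:barrier}
This section addresses Problem~\ref{pb:kind}.

\subsection{Preliminaries}
For $0<\beta<1$, define the \emph{AS of order $k$} of a point $a$, and the associated height, by
\begin{align}
\A_k(a,\beta)&=\{z\in\R^n:\ \|z-a\|<\beta\rho_k(z)\},\label{eq:AS}\\
H_k(x,\beta)&=\Big[\max_{p\in\T}\big(\beta^2\rho_k(p)^2-\|p_{-n}-x\|^2\big)\Big]^{1/2},\qquad x\in\R^{n-1}.\label{eq:H}
\end{align}
The maximum exists by \eqref{eq:lip}, and the choice $p=(x,0)$ shows that it is nonnegative. The height is nondecreasing in $k$ and in $\beta$. We abbreviate $H_k(x)=H_k(x,\alpha)$, and we say that $z$ is \emph{above} $H_k$ if $z_n>H_k(z_{-n})$ and \emph{below} it if $z_n<H_k(z_{-n})$.

\begin{lema}[Barrier height]\label{lem:height}
Let $\alpha\le\beta<1$.
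\begin{itemize}
\item[a)] For $a\in\Oplay$, the set $\A_k(a,\beta)$ meets $\T$ if and only if $a_n<H_k(a_{-n},\beta)$.
\item[b)] Every maximizer $p$ in \eqref{eq:H} satisfies $\|p_{-n}-x\|\le\rho_k(x,0)/(1-\beta)$, and
\[
H_k(x,\beta)^2\le\Big(1+\frac{\beta^2-\alpha^2}{\alpha^2(1-\beta)^2}\Big)H_k(x)^2 .
\]
\end{itemize}
\end{lema}
\emph{Proof:} Part a follows from $\|p-a\|^2=\|p_{-n}-a_{-n}\|^2+a_n^2$ for $p\in\T$. A maximizer satisfies $\|p_{-n}-x\|\le\beta\rho_k(p)$, so \eqref{eq:lip} gives $\rho_k(p)\le\rho_k(x,0)/(1-\beta)$. Part b now follows from
\[
H_k(x,\beta)^2\le H_k(x)^2+(\beta^2-\alpha^2)\rho_k(p)^2\quad\text{and}\quad H_k(x)\ge\alpha\rho_k(x,0).\tag*{\qed}
\]

The maximization in \eqref{eq:H} can be carried out explicitly. Fix $x$ and put $\theta_i=(x-\alpha^2d_{i,-n})/(1-\alpha^2)$. Let $\mathcal I$ be the family of index sets $I=\{i_0,\dots,i_q\}$, $0\le q\le n-1$, for which the points $d_{i,-n}$, $i\in I$, are affinely independent. Let $B_I$ be the matrix with columns $d_{i_l,-n}-d_{i_0,-n}$ and $w_I$ the vector with entries $(\|d_{i_l}\|^2-\|d_{i_0}\|^2)/2$, $1\le l\le q$. Define $p_I\in\T$ by
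\[
p_{I,-n}=\theta_{i_0}+B_I(B_I^{\mathsf T}B_I)^{-1}(w_I-B_I^{\mathsf T}\theta_{i_0}),
\]
where the second term is absent if $q=0$.

\begin{lema}[Closed form]\label{lem:closed}
For every $k$ and $x$,
\[
H_k(x)^2=\max_{I\in\mathcal I}\big(\alpha^2\rho_k(p_I)^2-\|p_{I,-n}-x\|^2\big).
\]
Hence the graph of $H_k$ consists of finitely many pieces of quadrics.
\end{lema}
\emph{Proof:} It suffices to show that a maximizer $p^*$ in \eqref{eq:H}, with $\beta=\alpha$, is one of the points $p_I$. Let $J$ index $N-k+1$ defenders that are farthest from $p^*$. Then $\min_{i\in J}\|p-d_i\|\le\rho_k(p)$ for all $p$, with equality at $p^*$. So $p^*$ maximizes $\min_{i\in J}f_i$ on $\T$, where
\[
f_i(p)=\alpha^2\|p-d_i\|^2-\|p_{-n}-x\|^2=\text{const}_i-(1-\alpha^2)\|p_{-n}-\theta_i\|^2 .
\]
Call $i\in J$ active if it attains the minimum at $p^*$. The point $p^*_{-n}$ lies in the convex hull of the active $\theta_i$, since otherwise a small step toward this hull would increase every active $f_i$. By Carath\'eodory's theorem it lies in the hull of $\{\theta_i:i\in I\}$ for a set $I\in\mathcal I$ of active indices. Thus $p^*_{-n}-\theta_{i_0}$ is in the range of $B_I$. The active defenders are equidistant from $p^*$, which gives $B_I^{\mathsf T}p^*_{-n}=w_I$. Therefore $p^*=p_I$. The last assertion holds because each $p_I$ is affine in $x$.\qed

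For $k=1$ and $N\le2$, the points $p_I$ are the optimal target points of \cite{YSZ} and the graph of $H_1$ is the barrier found there. Their mirror property also persists, since reflecting any $d_i$ in $\T$ leaves $H_k$ unchanged.

The next lemma is a memoryless form of parallel pursuit \cite{Petrosjan}. It prescribes a defender's position from the current position $z$ of the attacker and a clock $u$, with no reference to the attacker's path. This will allow a defender to be handed from one attacker to another.

\begin{lema}[Shadow map]\label{lem:shadow}
Let $a,b\in\R^n$ and $0<\nu<1$. There is a map $\Phi_{a,b}:\R^n\times[0,\infty)\to\R^n$ such that
\begin{itemize}
\item[a)] $\Phi_{a,b}(a,0)=b$;
\item[b)] $\Phi_{a,b}(z,u)=z$ if $\|z-a\|\ge\nu\|z-b\|$ or $u\ge1$;
\item[c)] $\|\Phi_{a,b}(z,u)-\Phi_{a,b}(z',u')\|\le\|z-z'\|/\nu+|u-u'|\,\|b-a\|$.
\end{itemize}
\end{lema}
\emph{Proof:} If $b=a$, take $\Phi_{a,b}(z,u)=z$. Otherwise put $\xi=b-a$ and
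\[
\gamma(w)=\frac{\xi^{\mathsf T}w+\sqrt{(\xi^{\mathsf T}w)^2+(\nu^{-2}-1)\|\xi\|^2\|w\|^2}}{\|\xi\|^2},\qquad
\Phi_{a,b}(z,u)=z+\big(1-\gamma(z-a)-u\big)_+\,\xi .
\]
The function $\gamma$ is nonnegative. It is subadditive because it is a linear function plus a norm. Solving a quadratic inequality gives
\begin{equation}\label{eq:interval}
\|w-t\xi\|\le\|w\|/\nu\iff-\gamma(-w)\le t\le\gamma(w).
\end{equation}
Part a is clear, and part b follows from \eqref{eq:interval} with $t=1$ and $w=z-a$. For part c, let $w=z-z'$. Then $\Phi_{a,b}(z,u)-\Phi_{a,b}(z',u)=w-t\xi$ for some $t$ between $0$ and $\gamma(z-a)-\gamma(z'-a)$. By subadditivity $t\in[-\gamma(-w),\gamma(w)]$, so \eqref{eq:interval} applies. The bound in $u$ is immediate.\qed

\subsection{Concentrated Attacks and Fixed Coalitions}
We first record what follows from the analysis of one attacker.

\begin{lema}[Concentrated attack]\label{lem:attack}
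Let $z\in\A_k(a,\alpha)$. If any number of attackers enter at $a$ at time $0$ and run straight to $z$ at full speed, then at most $k-1$ of them are captured up to and including their arrival.
\end{lema}
\emph{Proof:} They arrive at time $\|z-a\|/\alpha<\rho_k(z)$. A defender that meets them on the way could accompany them to $z$, so it satisfies $\|z-d_i\|<\rho_k(z)$. There are at most $k-1$ such defenders, each with one charge.\qed

The next lemma is the greedy use of the coalition bound of \cite{YanMatching,ZhaoJi}.

\begin{lema}[Fixed coalitions]\label{lem:coal}
If $K=n(M-1)+1\le N$, then the set of points above $H_K$ is $M$-safe, by a strategy that assigns disjoint coalitions of at most $n$ defenders to the attackers.
\end{lema}
\emph{Proof:} Unassigned defenders stay at rest. Suppose that $A_j$ enters at $a$. At most $K-1$ defenders have been assigned so far. By Lemma~\ref{lem:height}b there is $\nu\in(\alpha,1)$ with $a_n>H_K(a_{-n},\nu)$. Thus every $p\in\T$ satisfies $\|p-a\|>\nu\|p-d_i\|$ for some unassigned $i$. The sets $\{p\in\T:\|p-a\|\le\nu\|p-d_i\|\}$ are convex. By Helly's theorem in $\T$, at most $n$ of those with unassigned $i$ already have empty intersection. Let each of these defenders follow
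\[
\Phi_{a,d_i}\big(x_{A_j}(t),\,(1-\alpha/\nu)(t-t_j)/\|d_i-a\|\big).
\]
By Lemma~\ref{lem:shadow} their speeds are at most $1$, and one of them meets $A_j$ in finite time and before it reaches $\T$.\qed

These lemmas place the barrier between $H_M$ and $H_{n(M-1)+1}$. The gap arises because a coalition ties up as many as $n$ defenders to make one capture.

\subsection{Many Defenders Versus Many Attackers}
The following theorem removes this factor. It makes no reference to the target.

\begin{thom}[Shared pursuit]\label{thm:share}
Let $\alpha<\beta<1$ and
\begin{equation}\label{eq:R}
P=\Big\lceil\frac{3000}{\alpha(\beta-\alpha)(1-\beta)^2}\Big\rceil,\qquad R=P^{6n+4}.
\end{equation}
For every $M$ and every deployment with $N\ge M+R$, the defenders have a strategy with the following property. In every raid of at most $M$ attackers, whatever the entry times and entry points, each attacker $A_j$ is captured in finite time without having left $\A_{M+R}(x_{A_j}^0,\beta)$.
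\end{thom}

To see the idea, suppose that defenders were divisible. Each could send the fraction $1/M$ of itself after each attacker, along the shadow map. An attacker leaving its AS of order $M$ would be met by $M$ such fractions, that is, by one whole defender. The proof imitates this flow with whole defenders on finite networks, at the cost of a bounded number of spare defenders from each group. A tight cluster of defenders is relevant to attackers at infinitely many length scales, so it cannot provide spares for all of them. However, a cluster of $M+R$ defenders can give every attacker a whole defender, and then no rounding is needed. Separating these two cases makes $R$ independent of the deployment.

Until the end of the proof, put $K=M+R$, $\rho=\rho_K$ and
\begin{equation}\label{eq:param}
\nu=\frac{\alpha+\beta}{2},\quad L=\frac1{1-\beta},\quad\eta=\frac{(\beta-\alpha)(1-\beta)}{300},\quad\zeta=\frac{\eta}{4L},\quad Q=\Big\lceil\frac{4L}{\eta^2}\Big\rceil .
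\end{equation}
Then $P=\lceil10L/(\alpha\eta)\rceil$, $Q\le P^2$, $\alpha+3\eta\le\nu$ and $\nu+3\eta\le1$. All shadow maps use this $\nu$.

\subsubsection{Classes and depots}
Partition the defenders into \emph{classes} by repeating the following step. Among the remaining defenders, pick one whose initial position $b$ has the least value of $\rho$. Form a class from all remaining defenders that start within $\zeta\rho(b)$ of $b$, and call $b$ its \emph{anchor}. If $D_i$ is in this class and $b'$ is another anchor, then
\begin{equation}\label{eq:class}
\rho(b)\le\rho(d_i),\qquad\|d_i-b\|\le\zeta\rho(b),\qquad\|b-b'\|>\zeta\min\{\rho(b),\rho(b')\}.
\end{equation}
Next scan the anchors in their order of creation, along which $\rho$ is nondecreasing. Declare $b$ a \emph{hub} if no earlier hub lies within $5\rho(b)$ of it. The \emph{depot} of a hub $b$ consists of all classes whose anchors lie within $2\rho(b)$ of $b$. This is a greedy selection of Vitali type, as used for facility location in \cite{Mettu}.

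\begin{lema}[Depots]\label{lem:depot}
\leavevmode
\begin{itemize}
\item[a)] Every anchor $b$ has a hub $b'$ with $\rho(b')\le\rho(b)$ and $\|b-b'\|\le5\rho(b)$.
\item[b)] No class belongs to two depots.
\item[c)] The depot of a hub $b$ has at most $P^{2n}$ classes and at least $K$ defenders, all of which start within $3\rho(b)$ of $b$.
\end{itemize}
\end{lema}
\emph{Proof:} Part a is the selection rule. If a hub $b'$ precedes a hub $b$, then $\|b-b'\|>5\rho(b)\ge2\rho(b)+2\rho(b')$, which gives part b.

Each of the $K$ defenders nearest to a hub $b$ has $\rho(d_i)\le2\rho(b)$. By \eqref{eq:class} its anchor lies within $(1+2\zeta)\rho(b)$ of $b$, so it is in the depot. Every anchor $b''$ of the depot has $\rho(b'')\le3\rho(b)$, so all members start within $(2+3\zeta)\rho(b)\le3\rho(b)$ of $b$. Moreover $\rho(b'')\ge\rho(b)/2$. Otherwise part a, applied to $b''$, would give an earlier hub within $4.5\rho(b)$ of $b$. If $\rho(b)=0$, the depot has one class. If $\rho(b)>0$, then \eqref{eq:pack} and \eqref{eq:class} bound the number of its classes by $(1+8/\zeta)^n\le P^{2n}$.\qed

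Give each class $C$ the \emph{rate}
\[
\lambda_C=\frac{(|C|-P^{4n+4})_+}{M}.
\]
For any collection of at most $P^{2n}$ classes that together have at least $K$ members,
\begin{equation}\label{eq:rate}
\sum_C\lambda_C\ge\frac{K-P^{6n+4}}{M}=1 .
\end{equation}

\subsubsection{Gates and suppliers}
For each $s\in\{2^l:l\in\mathbb Z\}$, choose a maximal $\alpha\eta s$-separated subset of the bounded set $\{z:s/2<\rho(z)\le s\}$. For each point $a$ of this subset, call $(a,s)$ a \emph{gate}. Whenever a gate is fixed, write $\delta=\eta s$. Its \emph{suppliers} are
\begin{itemize}
\item[(S1)] the depots whose hub $b$ satisfies $\|b-a\|\le4Ls$ and $\rho(b)\le\delta/3$;
\item[(S2)] the classes that lie in none of these depots and whose anchor $b$ satisfies $\|b-a\|\le4Ls$ and $\delta/3<\rho(b)\le4Ls$.
\end{itemize}
A class of type (S2) is a \emph{direct supplier}. In both cases $b$ is the \emph{base} of the supplier. By Lemma~\ref{lem:depot}c and \eqref{eq:class}, every member of a supplier starts within $\delta$ of its base.

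\begin{lema}[Bounded overlap]\label{lem:overlap}
A gate has at most $P^{2n}$ direct suppliers. A class is a direct supplier of at most $P^{n+1}$ gates.
\end{lema}
\emph{Proof:} The anchors in (S2) are $\zeta\delta/3$-separated, so by \eqref{eq:pack} there are at most $(1+96L^2/\eta^2)^n\le P^{2n}$ of them. Conversely, fix an anchor $b$. Condition (S2) forces $\rho(b)/(4L)\le s<3\rho(b)/\eta$, which leaves at most $1+\log_2(12L/\eta)\le P$ values of $s$. For each of them, at most $(1+8L/(\alpha\eta))^n\le P^n$ gates have $\|a-b\|\le4Ls$.\qed

\subsubsection{The network of a gate}
Fix a gate $(a,s)$ and a maximal $\eta\delta$-separated subset $\mathcal V$ of the closed ball of radius $Ls$ about $a$. Build a layered directed graph, starting from the root $(0,a)$. A node $(k,v)$ is \emph{terminal} if
\begin{equation}\label{eq:terminal}
k=Q\quad\text{or}\quad\|v-a\|\ge\nu\big(\rho(v)+3\delta\big).
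\end{equation}
From every nonterminal node $(k,v)$ already built, draw an edge to each $(k+1,v')$ with $v'\in\mathcal V$ and $\|v'-v\|\le(\alpha+2\eta)\delta$. The root is not terminal. The \emph{station} at the node $(k,v)$ of a supplier with base $b$ is the point $\Phi_{a,b}(v,k/Q)$. Its station at the root is $b$.

\begin{lema}[Network]\label{lem:network}
\leavevmode
\begin{itemize}
\item[a)] The network has at most $P^{3n+2}$ edges.
\item[b)] The stations of a supplier at the two ends of an edge are within $\delta$ of each other.
\item[c)] At a terminal node $(k,v)$, either some depot of type {\rm(S1)} has station $v$, or the direct suppliers with station $v$ have total rate at least $1$.
\end{itemize}
\end{lema}
\emph{Proof:} Edges leave from at most $Q\le P^2$ layers. By \eqref{eq:pack}, a layer has at most $(1+2L/\eta^2)^n\le P^{2n}$ nodes, and a node has at most $(1+2/\eta)^n\le P^n$ outgoing edges. This proves part a. By Lemma~\ref{lem:shadow}c, the distance in part b is at most
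\[
\frac{(\alpha+2\eta)\delta}{\nu}+\frac{4Ls}{Q}\le\frac{(\alpha+2\eta)\delta}{\nu}+\eta\delta\le\delta .
\]

For part c, call a supplier \emph{close} if its base lies within $\rho(v)+3\delta$ of $v$. By \eqref{eq:terminal} and Lemma~\ref{lem:shadow}b, every close supplier has station $v$. Let $D_i$ be one of the $K$ defenders nearest to $v$, and let $b$ be its anchor. Since $\|v-a\|\le Ls$, we have $\rho(v)\le2Ls$, hence $\|d_i-a\|\le3Ls$ and $\rho(d_i)\le4Ls$. By \eqref{eq:class},
\[
\rho(b)\le4Ls,\qquad\|b-v\|\le\rho(v)+\delta,\qquad\|b-a\|\le3Ls+\delta .
\]
Suppose that the class of $D_i$ is not a direct supplier. Then either it lies in a depot of type (S1), or $\rho(b)\le\delta/3$. In the first case the hub of that depot is within $2\delta/3$ of $b$. In the second case Lemma~\ref{lem:depot}a gives a hub $b'$ within $5\delta/3$ of $b$ with $\rho(b')\le\delta/3$. Its depot is of type (S1), because $3Ls+3\delta\le4Ls$. In both cases there is a close depot.

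So if there is no close depot, all $K$ defenders belong to close direct suppliers. Lemma~\ref{lem:overlap} and \eqref{eq:rate} then give total rate at least $1$.\qed

\subsubsection{Tokens}
By Assumption~\ref{asp:entry}, $\rho(x_{A_j}^0)>0$. When $A_j$ enters, assign it a gate $(a,s)$ with
\begin{equation}\label{eq:gate}
s/2<\rho(x_{A_j}^0)\le s,\qquad\|x_{A_j}^0-a\|\le\alpha\delta .
\end{equation}
Put $v^0=a$. For $k\ge1$, as long as $(k-1,v^{k-1})$ is not terminal, let $v^k$ be a point of $\mathcal V$ nearest to the sample $x_{A_j}(t_j+(k-1)\delta)$. Here and below, ties are broken by a fixed rule.

\begin{lema}[Token path]\label{lem:token}
Each $v^k$, $k\ge1$, is within $\eta\delta$ of its sample, and the nodes $(k,v^k)$ form a path from the root to a terminal node.
\end{lema}
\emph{Proof:} The first step follows from \eqref{eq:gate}. Suppose that the claim holds up to a nonterminal node $(k,v^k)$ with $k\ge1$. By \eqref{eq:lip} and \eqref{eq:terminal}, $(1-\nu)\|v^k-a\|<\nu(s+3\delta)$. The next sample $z$ is within $(\alpha+\eta)\delta\le\delta$ of $v^k$, so
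\[
(1-\nu)\|z-a\|\le\nu s+3\delta\le s .
\]
Thus $\|z-a\|\le Ls$. It follows that $\|v^{k+1}-z\|\le\eta\delta$ and $\|v^{k+1}-v^k\|\le(\alpha+2\eta)\delta$. The path ends after at most $Q$ steps.\qed

Represent $A_j$ by a \emph{token} that traverses the $k$-th edge of this path during $[t_j+k\delta,\,t_j+(k+1)\delta]$. Each edge is known a time $\delta$ before the token enters it.

\subsubsection{The strategy}
Classes of rate zero never move. The other defenders obey the four rules below and otherwise stay at rest. Simultaneous events are processed one at a time. The defenders waiting at different nodes are accounted for separately, even when their stations coincide.

\begin{itemize}
\item[(R1)] \emph{Spares.} At time $0$, for each gate that it supplies directly and each edge of that gate's network, a class sends one member at full speed to its station at the head of the edge.
\item[(R2)] \emph{Shared escorts.} When the $f$-th token enters an edge, every direct supplier $C$ of the gate sends
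\[
\lfloor\lambda_Cf\rfloor-\lfloor\lambda_C(f-1)\rfloor
\]
members from its station at the tail to its station at the head, arriving with the token. For an edge leaving the root, these are previously unused members. They move from their initial positions to the base during $[t_j,t_j+\delta]$.
\item[(R3)] \emph{Personal escorts.} When $A_j$ enters, every depot of type (S1) for its gate provides one previously unused member. This member moves to the base during $[t_j,t_j+\delta]$ and then accompanies the token from station to station. On the $m$-th request made to a depot, counting all gates, the member is taken from a class $C$ of the depot that has so far provided fewer than $\lambda_Cm$ personal escorts.
\item[(R4)] \emph{Capture.} When the token of $A_j$ reaches a terminal node $(k,v)$, one defender located at $v$ chases $A_j$ by pure pursuit and captures it. It is a personal escort of $A_j$ if some depot of type (S1) has station $v$. Otherwise it is a member of a direct supplier that waits at this node and has station $v$.
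\end{itemize}

\emph{Proof of Theorem~\ref{thm:share}:} The rules use only positions already observed. By Lemma~\ref{lem:network}b they require speed at most $1$. We check that the required defenders are always available, and then locate the captures.

\emph{Step 1: No class is exhausted.} By Lemma~\ref{lem:depot}c and \eqref{eq:rate}, the classes of a depot satisfy $\sum_C\lambda_Cm\ge m>m-1$. So a class as in (R3) exists.

Fix a class $C$ with $\lambda_C>0$. Let $m$ be the number of requests made so far to the depot containing $C$, with $m=0$ if there is no such depot. It is unique by Lemma~\ref{lem:depot}b. Let $m'$ be the number of attackers so far whose gate has $C$ as a direct supplier. By the definition (S2), no attacker is counted in both numbers, so $m+m'\le M$.

Rule (R1) uses at most $P^{4n+3}$ members of $C$, by Lemmas~\ref{lem:overlap} and~\ref{lem:network}a. Rule (R2) calls on at most $\lambda_Cm'$ unused members, and (R3) on at most $\lambda_Cm+1$. The total is at most $P^{4n+4}+\lambda_CM=|C|$.

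\emph{Step 2: No station is exhausted.} Consider a node in layer $k\ge1$. Its spares start within $\delta$ of their base, and the station is within $k\delta$ of the base. They are therefore in place by time $(k+1)\delta$, and no token arrives earlier. Suppose that so far $f_e$ tokens have arrived along each incoming edge $e$, with $f=\sum_ef_e\ge1$. The number of members that a direct supplier $C$ of positive rate has delivered to the node is
\begin{equation}\label{eq:stock}
\sum_e\big(1+\lfloor\lambda_Cf_e\rfloor\big)\ge\lambda_Cf .
\end{equation}
If the node is not terminal, at most $f$ tokens have entered its outgoing edges. Rule (R2) has then asked for at most $\lambda_Cf$ members, and they are available by \eqref{eq:stock}.

If the node is terminal and a depot has station $v$, each token brings its own pursuer. Otherwise, by Lemma~\ref{lem:network}c and \eqref{eq:stock}, the direct suppliers with station $v$ have delivered at least $f$ defenders. Only $f-1$ of them were needed for earlier tokens, so (R4) can be applied.

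\emph{Step 3: Location of the capture.} Let the token of $A_j$ end at $(k,v^k)$. It arrives at time $t_j+(k+1)\delta$, when $A_j$ is within $(\eta+2\alpha)\delta\le3\delta$ of $v^k$. Pure pursuit reduces the distance at rate at least $1-\alpha\ge1/L$, so the capture follows within time $3L\delta$.

Put $t^*=t_j+(k-2)_+\delta$. At every time up to $t^*$, the attacker is within $\delta$ of one of $v^0,\dots,v^{k-1}$. It is captured by time $t^*+6L\delta$. Hence every point $z$ of its trajectory is within $7L\delta$ of the point $v$ of a nonterminal node. By \eqref{eq:lip}, \eqref{eq:terminal} and \eqref{eq:gate},
\begin{equation}\label{eq:final}
\|z-x_{A_j}^0\|<7L\delta+\nu\big(\rho(z)+7L\delta+3\delta\big)+\delta\le\nu\rho(z)+18L\delta\le\nu\rho(z)+\frac{(\beta-\nu)s}{8}.
\end{equation}
The last inequality holds because $18L\eta=0.06(\beta-\alpha)\le(\beta-\alpha)/16$. It follows that
\[
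s/2<\rho(x_{A_j}^0)\le\rho(z)+\|z-x_{A_j}^0\|\le2\rho(z)+s/16,
\]
so $\rho(z)>s/8$. Substituting this into \eqref{eq:final} gives $\|z-x_{A_j}^0\|<\beta\rho(z)$, that is, $z\in\A_K(x_{A_j}^0,\beta)$.\qed

\begin{rek}
The size of the raid was used only in Step~1, to count the attackers that draw on one class. If $A_j$ draws on the class of $D_i$, then $\|d_i-x_{A_j}^0\|\le10L\rho_K(x_{A_j}^0)$. Theorem~\ref{thm:share} therefore holds for a raid of any finite size in which, for each $i$, at most $M$ attackers satisfy this inequality. This covers many separate raids along a long border.
\end{rek}

\begin{thom}[Barrier for $N$ defenders and $M$ attackers]\label{thm:barrier}
Let $0<\varepsilon\le1$. There is an integer $R\le(C_\alpha/\varepsilon)^{6n+4}$, where $R$ depends only on $n,\alpha,\varepsilon$ and $C_\alpha$ only on $\alpha$, such that the following hold for every deployment and every $M\le N$.
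\begin{itemize}
\item[a)] {\rm(Attackers win.)} If $a\in\Oplay$ is below $H_M$, then $M$ attackers entering at $a$ have a straight run on which at least one of them reaches $\T$ uncaptured. Hence no $M$-safe set contains such a point.
\item[b)] {\rm(Defenders win.)} If $M+R\le N$, then $\{z:\ z_n>(1+\varepsilon)H_{M+R}(z_{-n})\}$ is $M$-safe.
\end{itemize}
\end{thom}
\emph{Proof:} Part a follows from Lemmas~\ref{lem:height}a and~\ref{lem:attack}. For part b, take $\beta=\alpha+\varepsilon\alpha^2(1-\alpha)^2/4$ and $R$ from \eqref{eq:R}. Then $1-\beta\ge(1-\alpha)/2$, so $P\le C_\alpha/\varepsilon$ and
\[
\frac{\beta^2-\alpha^2}{\alpha^2(1-\beta)^2}\le2\varepsilon .
\]
Lemma~\ref{lem:height}b gives $H_{M+R}(x,\beta)\le(1+\varepsilon)H_{M+R}(x)$. By Lemma~\ref{lem:height}a, the set $\A_{M+R}(x_{A_j}^0,\beta)$ misses $\T$ for every entry point in the stated set. Under the strategy of Theorem~\ref{thm:share}, each attacker stays in this set until it is captured, and so never reaches $\T$.\qed

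\begin{rek}
Theorems~\ref{thm:share} and~\ref{thm:barrier}b remain true if defenders may capture repeatedly. The matching bound in Theorem~\ref{thm:barrier}a relies on single use.
\end{rek}

Because $R$ does not depend on the team sizes, both margins vanish for large teams. For a probability measure $\mu$ on $\R^n$ and $0<\tau<1$, let $\rho^\tau(p)$ be the least radius of a closed ball about $p$ with $\mu$-measure at least $\tau$. Define $H^\tau$ by \eqref{eq:H} with $\alpha$ and $\rho^\tau$ in place of $\beta$ and $\rho_k$.

\begin{coro}[Exact barrier for large teams]\label{cor:limit}
Let $N\to\infty$ and $M/N\to\tau\in(0,1)$. Suppose that the empirical distributions of the deployments converge weakly to a probability measure $\mu$ with connected support. Then every compact set above $H^\tau$ is $M$-safe for all large $N$. Every nonempty open subset of $\Oplay$ below $H^\tau$ fails to be $M$-safe for all large $N$.
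\end{coro}
\emph{Proof:} Fix $p$. The image of $\mu$ under $z\mapsto\|z-p\|$ has an interval as its support, so its $\tau$-quantile is unique. Hence $\rho_k(p)\to\rho^\tau(p)$ whenever $k/N\to\tau$. By \eqref{eq:lip} the convergence is locally uniform. The bound on maximizers in Lemma~\ref{lem:height}b holds for $\rho^\tau$ as well, so $H_k\to H^\tau$ locally uniformly. A compact set above $H^\tau$ lies above $(1+\varepsilon)H^\tau$ for some fixed $\varepsilon\in(0,1]$. Now apply Theorem~\ref{thm:barrier}, using the convergence for $k=M+R$ and for $k=M$.\qed

\section{Near-Optimal Strategies in the Games of Degree}\label{sec:degree}
We turn to Problem~\ref{pb:degree}. For a given entry set $\W$, put
\[
U_k(\beta)=\inf_{a\in\W}\operatorname{dist}\big(\A_k(a,\beta),\Otar\big).
\]
Let $k(\beta)$ be the largest $k\le N$ such that $a_n\ge H_k(a_{-n},\beta)$ for all $a\in\W$, and let $k(\beta)=0$ if there is none.

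\begin{thom}[Games of degree]\label{thm:degree}
Let $\alpha<\beta<1$ and let $R$ be given by \eqref{eq:R}.
\begin{itemize}
\item[a)] {\rm(Closest approach.)} If $M+R\le N$, then $U_{M+R}(\beta)\le V_\T\le U_M(\alpha)$.
\item[b)] {\rm(Number of captures.)} For all $M$ and $N$, $\ \min\{M,k(\beta)-R\}\le V_c\le\min\{M,k(\alpha)\}$.
\end{itemize}
The lower bounds are guaranteed by shared pursuit, and the upper bounds by concentrated straight runs.
\end{thom}
\emph{Proof:} In part a, the lower bound follows from Theorem~\ref{thm:share}. By Lemma~\ref{lem:attack}, a raid from $a\in\W$ can bring an uncaptured attacker to any chosen point of $\A_M(a,\alpha)$, which gives the upper bound.

In part b, let $M'=\min\{M,k(\beta)-R\}$. We may assume $M'\ge1$. Apply Theorem~\ref{thm:share} to the first $M'$ attackers and ignore the others. Since $M'+R\le k(\beta)$, Lemma~\ref{lem:height}a shows that these $M'$ attackers are captured in $\Oplay$. The upper bound is trivial if $k(\alpha)=N$. Otherwise some $a\in\W$ is below $H_{k(\alpha)+1}$, and Lemmas~\ref{lem:height}a and~\ref{lem:attack} give a run on which at most $k(\alpha)$ attackers are captured.\qed

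\section{Sharpness}\label{sec:sharp}
This section compares shared pursuit with fixed coalitions and shows that the two margins in Theorem~\ref{thm:barrier} are necessary for $n\ge3$. Near the barrier, attackers that approach from slightly different directions can force each defender to commit to one direction before they choose their target points. The next lemma makes this precise.

\begin{lema}[Forced commitment]\label{lem:commit}
Let $1\le r\le n-1$. Let $\mathcal G$ be a finite family of open balls in $\R^r$, and let $Y\subset\R^r$ be finite and nonempty. There is $c_0\in(0,1]$, depending only on $\alpha$, $\mathcal G$ and $Y$, with the following property.

Let $0<\varepsilon\le c_0$ and let $g$ be an integer with $1\le g\le(c_0/\varepsilon)^{(n-1-r)/2}$. Let $G_1,\dots,G_N$ be members of $\mathcal G$, with repetitions allowed, such that every point of $\R^r$ lies outside at least $K\ge1$ of them. Then there are a deployment and points $a^1,\dots,a^g$ above $(1+\varepsilon)H_K$ for which the following holds. Suppose that the defenders indexed by a set $J$ can, on their own, win when $m_l\ge0$ attackers enter at $a^l$ at time $0$, $1\le l\le g$. Then there are pairwise disjoint sets $I_1,\dots,I_g\subset J$ with
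\begin{equation}\label{eq:commit}
|\{i\in I_l:\ y\notin G_i\}|\ge m_l\qquad\text{for all }y\in Y\text{ and all }l .
\end{equation}
\end{lema}
\emph{Proof:} See the Appendix.\qed

\begin{thom}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[a)] {\rm(Loss of fixed coalitions.)} Let $n\ge2$ and $0<\kappa<\max\{2,n/2\}$. For arbitrarily large $M$ there are a deployment and a point $a$ such that $\{a\}$ is $M$-safe, although fewer than $M/\kappa$ disjoint coalitions can each win against one attacker entering at $a$.
\item[b)] {\rm(The height margin is necessary.)} Let $n\ge3$ and $0<\kappa<\max\{2,(n-1)/2\}$. For arbitrarily large $M$ there are a deployment and an index $K\ge\kappa M$ such that the set of points above $H_K$ is not $M$-safe.
\item[c)] {\rm(The reserve is necessary.)} There is $c_\alpha>0$, depending only on $\alpha$, with the following property. Let $n\ge3$, $0<\varepsilon\le c_\alpha$, and let $R$ be an integer with $0\le R\le(c_\alpha/\varepsilon)^{(n-2)/2}$. For every $M\ge3R+4$ there is a deployment for which the set of points above $(1+\varepsilon)H_{M+R}$ is not $M$-safe.
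\end{itemize}
\end{thom}
\emph{Proof:} Say that a finite family of open balls in $\R^r$ has \emph{type} $(q,\varphi)$ if any $q$ of its members have a common point and every point lies outside at least the fraction $\varphi$ of its members. We first show that for every $\kappa<\max\{2,(r+1)/2\}$ there is a family with
\begin{equation}\label{eq:type}
(q+1)\varphi>\kappa .
\end{equation}
A family of $h$ disjoint balls has type $(1,1-1/h)$, which settles $\kappa<2$.

For the other range we use the alternating moment curve known from Gale's lemma \cite{Gale}. For $1\le i\le2h$, put $u_i=(-1)^i(1,i,\dots,i^{r-1})$ and take the ball $\{y:\|y\|^2<2u_i^{\mathsf T}y\}$. Any $r$ of the $u_i$ are linearly independent, so some $y$ has a positive inner product with each of them. A small positive multiple of $y$ lies in the $r$ corresponding balls. If a point $y$ lies in both balls $2j-1$ and $2j$, then the polynomial $y_1+y_2t+\dots+y_rt^{r-1}$ changes sign on $(2j-1,2j)$. This happens for at most $r-1$ values of $j$. So the family has type $(r,(h-r+1)/(2h))$, and a large $h$ gives \eqref{eq:type} for $\kappa<(r+1)/2$.

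Given such a family, let $Y$ contain a common point of every $q$ of its members. List each member equally often, so that Lemma~\ref{lem:commit} applies with $K=\varphi N$ and with $N$ arbitrarily large. If $m_l=1$, then \eqref{eq:commit} forces $|I_l|\ge q+1$.

Part a: Take $r=n-1$, $\varepsilon=c_0$, $g=1$ and $a=a^1$. Every coalition that wins against one attacker at $a$ has at least $q+1$ members, so there are at most $N/(q+1)$ disjoint ones. By Theorem~\ref{thm:barrier}b, $\{a\}$ is $M$-safe for $M=\varphi N-R$, where $R$ does not depend on $N$. By \eqref{eq:type}, $N/(q+1)<M/\kappa$ for large $N$.

Part b: Take $r=n-2$ and $g=M=\lfloor N/(q+1)\rfloor+1$. Take all $m_l=1$ and $\varepsilon=c_0/M^2$. A win for the defenders would need $(q+1)M>N$ of them, which is impossible. By \eqref{eq:type}, $K\ge\kappa M$ for large $N$.

Part c: Take $r=1$. Let $\mathcal G$ consist of three disjoint intervals, let $Y$ consist of their midpoints, and put $c_\alpha=c_0/64$. List each interval $m=\lceil(M+R)/2\rceil$ times. Then $K=2m\ge M+R$ and $N=3m\le3(M+R+1)/2$. We may take $g=3R+5$, because
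\[
(c_0/\varepsilon)^{(n-2)/2}\ge8(c_\alpha/\varepsilon)^{(n-2)/2}\ge8\max\{R,1\}.
\]
Let one attacker enter at each of the first $3R+4$ points, and let the rest enter at the last point. Summing \eqref{eq:commit} over the three midpoints gives $2|I_l|\ge3m_l$. In particular $|I_l|\ge2$ when $m_l=1$. A win for the defenders would therefore require
\[
N\ge\sum_l|I_l|\ge\frac{3M}{2}+\frac{3R+4}{2}>N,
\]
a contradiction.\qed

\begin{rek}
Let $R^*$ be the least reserve for which Theorem~\ref{thm:barrier}b holds for all $M$ and all deployments. For $n\ge3$ and $\varepsilon\le c_\alpha$,
\[
(c_\alpha/\varepsilon)^{(n-2)/2}<R^*\le(C_\alpha/\varepsilon)^{6n+4}.
\]
With no height margin, Theorem~\ref{thm:sharp}b and Lemma~\ref{lem:coal} show that the least constant $\kappa$ for which the index $\lceil\kappa M\rceil$ always suffices lies between $\max\{2,(n-1)/2\}$ and $n$. Thus fixed coalitions have the right worst-case order at the barrier itself, whereas any fixed height margin reduces the cost per attacker to one defender.
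\end{rek}

\section{Three-Dimensional Illustrative Example}\label{sec:example}
Let $n=3$ and space the $N$ defenders equally on the unit circle of $\T$. The limit $\mu$ is uniform on that circle, and
\[
\rho^\tau(p)^2=1+\|p\|^2-2\|p\|\cos\pi\tau,\qquad p\in\T .
\]
Maximizing in \eqref{eq:H} first over the direction of $p$ and then over $\|p\|$ gives
\[
H^\tau(x)^2=\alpha^2-\|x\|^2+\frac{\big(\|x\|-\alpha^2\cos\pi\tau\big)_+^2}{1-\alpha^2}.
\]
By Corollary~\ref{cor:limit}, this is the exact limiting barrier against raids of $\tau N$ attackers. For $\tau\le1/2$ its height on the axis is $\alpha$, the same as against a single attacker.

Take $\alpha=0.8$ and $a=(0,0,1.3)$. Against any one defender the barrier on the axis has height $\alpha/\sqrt{1-\alpha^2}=4/3$, so no defender alone can stop an attacker entering at $a$. An assignment of disjoint winning coalitions therefore covers at most $N/2$ attackers. On the other hand, $H^\tau(0)=1.3$ at $\tau=\tau^*\approx0.91$. For each fixed $\tau<\tau^*$ and all large $N$, shared pursuit captures every raid of $\lfloor\tau N\rfloor$ attackers from a neighborhood of $a$. For each fixed $\tau>\tau^*$ and all large $N$, no strategy does.

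\section{Conclusion}\label{sec:conclusion}
For faster single-use defenders guarding a half-space, the barrier against the worst raid of $M$ attackers has been located between the closed-form surfaces $H_M$ and $(1+\varepsilon)H_{M+R}$. This holds in every dimension and for every deployment of at least $M+R$ defenders, with a reserve that does not depend on the team sizes. The defense shares groups of defenders among attackers, and it can stop up to a factor of order $n$ more attackers than any assignment of disjoint coalitions guarantees. For $n\ge3$ both the height margin and the reserve are necessary. The exact exponent of the least reserve remains open, as does the question of whether the margins are needed in the plane.

\appendix[Proof of Lemma \ref{lem:commit}]
Write points of $\R^n$ as triples in $\R^r\times\R^{n-1-r}\times\R$, and put $c=1-\alpha^2$. All constants, including those in $O(\cdot)$, depend only on $\alpha$, $\mathcal G$ and $Y$. The parameter $\sigma>0$ will be a constant multiple of $\sqrt\varepsilon$, so it is small when $c_0$ is small.

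\emph{Positions.} Let $G_i$ have center $y_i$ and radius $r_i$. Define
\[
d_i=\Big(-\frac{c\sigma y_i}{\alpha^2},\,0,\,-b_i\Big),\qquad
b_i=\Big(1+\frac{c\sigma^2r_i^2}{\alpha^2}-\frac{c\sigma^2\|y_i\|^2}{\alpha^4}\Big)^{1/2}=1+O(\sigma^2).
\]
For $\omega$ in the closed unit ball of $\R^{n-1-r}$, put $h_\omega=\alpha\sqrt{1+c\|\omega\|^2}$ and $\bar a_\omega=(0,c\omega,h_\omega)$. Expanding the squares shows that, for $p=(p',p'',0)$,
\begin{equation}\label{eq:identity}
\alpha^2\|p-d_i\|^2-\|p-\bar a_\omega\|^2=c\big(\sigma^2r_i^2-\|p'-\sigma y_i\|^2-\|p''-\omega\|^2\big).
\end{equation}
The right side is positive only if $p'/\sigma\in G_i$. Hence $\alpha\rho_K(p)\le\|p-\bar a_\omega\|$ for all $p\in\T$, that is, $h_\omega\ge H_K((0,c\omega))$. The point $a_\omega=(0,c\omega,(1+2\varepsilon)h_\omega)$ is therefore above $(1+\varepsilon)H_K$. The entry points will be of this form.

\emph{The attack.} Put $\ell=\sqrt{1+\|\omega\|^2}\in[1,\sqrt2]$. The distance from $\bar a_\omega$ to $(0,\omega,0)$ is $\alpha\ell$. The group entering at $a_\omega$ moves as follows, with a constant $t_0\in(0,1/4]$ to be chosen.
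\begin{enumerate}
\item It descends to $\bar a_\omega$ in time $3\varepsilon$. This is possible because $2h_\omega\le3\alpha$.
\item It runs toward $(0,\omega,0)$ at full speed for time $t_0$.
\item At time $t_1=t_0+3\varepsilon$ it chooses $y\in Y$ and runs at full speed to $p_y=(\sigma y,\omega,0)$.
\end{enumerate}
Put $\chi=\sigma^2\|y\|^2/\alpha^2$. The last leg takes time $\sqrt{(\ell-t_0)^2+\chi}$, so the arrival time is
\begin{equation}\label{eq:arrival}
\sqrt{\ell^2+\chi}+3\varepsilon+\int_{\ell-t_0}^{\ell}\Big(1-\frac{u}{\sqrt{u^2+\chi}}\Big)du\le\sqrt{\ell^2+\chi}+3\varepsilon+t_0\chi .
\end{equation}
Here we used that the integrand is at most $\chi/(2u^2)\le\chi$.

\emph{Defenders with $y\in G_i$ are too late.} We have $\|p_y-\bar a_\omega\|^2=\alpha^2(\ell^2+\chi)$, so \eqref{eq:identity} gives
\[
\|p_y-d_i\|^2-(\ell^2+\chi)=c\sigma^2\big(r_i^2-\|y-y_i\|^2\big)/\alpha^2 .
\]
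For small $\sigma$, both $\|p_y-d_i\|$ and $\sqrt{\ell^2+\chi}$ are at most $2$. Since $\mathcal G$ and $Y$ are finite, there is a constant $c_1>0$ such that
\[
\|p_y-d_i\|\ge\sqrt{\ell^2+\chi}+3c_1\sigma^2\qquad\text{whenever }y\in Y\cap G_i .
\]
Choose $t_0$ so that $t_0\|y\|^2\le c_1\alpha^2$ for all $y\in Y$, and set $\sigma^2=3\varepsilon/c_1$. By \eqref{eq:arrival} the group arrives by time $\sqrt{\ell^2+\chi}+2c_1\sigma^2$. A defender that meets the group could accompany it to $p_y$. Hence no defender with $y\in G_i$ can meet it.

\emph{Each defender must commit.} For small $\varepsilon$, all defenders remain strictly below $\T$ until time $t_1$, so no capture occurs by then. Let $\xi_i=x_{D_i}(t_1)-d_i$, and let $e_\omega=(0,\omega,1)/\ell$, a unit vector. If $D_i$ meets the group on its last leg, then
\[
\|p_y-d_i-\xi_i\|\le\sqrt{(\ell-t_0)^2+\chi}=\ell-t_0+O(\varepsilon).
\]
Since $e_\omega^{\mathsf T}(p_y-d_i)=(\|\omega\|^2+b_i)/\ell=\ell+O(\varepsilon)$, it follows that $e_\omega^{\mathsf T}\xi_i\ge t_0-O(\varepsilon)$. Together with $\|\xi_i\|\le t_0+3\varepsilon$, this gives
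\begin{equation}\label{eq:cone}
\|\xi_i-t_0e_\omega\|^2\le C_1\varepsilon
\end{equation}
for a constant $C_1$.

The middle block of $e_\omega$ has norm at most $1/\sqrt2$, its last coordinate is at least $1/\sqrt2$, and $\omega$ is their quotient. Hence $\|\omega-\omega'\|\le3\|e_\omega-e_{\omega'}\|$. If \eqref{eq:cone} holds for both $\omega$ and $\omega'$, then
\[
\|\omega-\omega'\|\le6\sqrt{C_1\varepsilon}/t_0\le\sqrt{\varepsilon/c_0},
\]
provided that $c_0\le t_0^2/(36C_1)$. By a comparison of volumes, a maximal $\sqrt{\varepsilon/c_0}$-separated subset of the unit ball of $\R^{n-1-r}$ has at least $(c_0/\varepsilon)^{(n-1-r)/2}\ge g$ points. If $r=n-1$, this ball is a single point and $g=1$. Choose $\omega_1,\dots,\omega_g$ from this subset and put $a^l=a_{\omega_l}$.

\emph{Conclusion.} Fix a winning strategy of the defenders in $J$, and let all groups perform the first two legs. Let $I_l$ be the set of $i\in J$ that satisfy \eqref{eq:cone} with $\omega=\omega_l$. These sets are pairwise disjoint. Because the strategy is non-anticipative, they do not depend on the choices made at time $t_1$. If group $l$ chooses $y$, only defenders $i\in I_l$ with $y\notin G_i$ can capture its members. All $m_l$ members must be captured for every choice of $y$, which is \eqref{eq:commit}.\qed

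\begin{thebibliography}{99}

\bibitem{Isaacs}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{Mitchell}
I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~7, pp. 947--957, 2005.

\bibitem{YSZ}
R.~Yan, Z.~Shi, and Y.~Zhong, ``Guarding a subspace in high-dimensional space with two defenders and one attacker,'' arXiv:1904.01113, 2019.

\bibitem{LeeBakolas}
Y.~Lee and E.~Bakolas, ``Guarding a convex target set from an attacker in Euclidean spaces,'' \emph{IEEE Control Systems Letters}, vol.~6, 2022.

\bibitem{ZhaoJi}
T.~Zhao and Z.~Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{Petrosjan}
L.~A. Petrosjan, \emph{Differential Games of Pursuit}. World Scientific, 1993.

\bibitem{Dorothy}
M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' \emph{Automatica}, vol.~163, 2024, arXiv:2111.09205.

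\bibitem{Chen}
M.~Chen, Z.~Zhou, and C.~J. Tomlin, ``Multiplayer reach-avoid games via pairwise outcomes,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~3, pp. 1451--1457, 2017.

\bibitem{YSZtask}
R.~Yan, Z.~Shi, and Y.~Zhong, ``Task assignment for multiplayer reach-avoid games in convex domains via analytical barriers,'' \emph{IEEE Transactions on Robotics}, vol.~36, no.~1, 2020, arXiv:1904.02789.

\bibitem{Garcia}
E.~Garcia, D.~W. Casbeer, A.~Von Moll, and M.~Pachter, ``Multiple pursuer multiple evader differential games,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~5, 2021, arXiv:1911.03806.

\bibitem{YanMatching}
R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' \emph{Automatica}, vol.~140, 2022, arXiv:1909.11881.

\bibitem{Shishika}
D.~Shishika, J.~Paulos, and V.~Kumar, ``Cooperative team strategies for multi-player perimeter-defense games,'' \emph{IEEE Robotics and Automation Letters}, vol.~5, no.~2, 2020.

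\bibitem{Guan}
Y.~Guan, D.~Shishika, J.~R. Marden, M.~Dorothy, P.~Tsiotras, and V.~Kumar, ``Dynamic adversarial resource allocation: The dDAB game,'' arXiv:2304.02172, 2023.

\bibitem{ChenPath}
A.~K. Chen, B.~L. Ferguson, D.~Shishika, M.~Dorothy, J.~R. Marden, G.~J. Pappas, and V.~Kumar, ``Path defense in dynamic defender-attacker Blotto games (dDAB) with limited information,'' arXiv:2204.04176, 2022.

\bibitem{Friedrich}
T.~Friedrich, M.~Gairing, and T.~Sauerwald, ``Quasirandom load balancing,'' \emph{SIAM Journal on Computing}, vol.~41, no.~4, 2012.

\bibitem{Akbari}
H.~Akbari, P.~Berenbrink, and T.~Sauerwald, ``A simple approach for adapting continuous load balancing processes to a discrete setting,'' in \emph{ACM Symposium on Principles of Distributed Computing}, 2012.

\bibitem{Mettu}
R.~R. Mettu and C.~G. Plaxton, ``The online median problem,'' \emph{SIAM Journal on Computing}, vol.~32, no.~3, 2003.

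\bibitem{Gale}
D.~Gale, ``Neighboring vertices on a convex polyhedron,'' in \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.

\end{thebibliography}

\end{document}
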